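\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\BS}{\boldsymbol}
\newcommand{\trp}{{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}

\title{Locally $\Phi_k$-optimal saturated designs for generalized linear models:\\ reduction to points with few active factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear models in $\nu$ two-level factors with all interactions up to order $d$ are considered, with and without intercept. The saturated design on the points with at most $d$ active factors is locally $\Phi_k$-optimal if and only if about $2^\nu$ inequalities hold. For decreasing log-submodular intensities it is proved that the inequalities at points with $O(d)$ active factors imply all others, uniformly in $k$ and $\nu$. In first order models two active factors suffice. An explicit condition characterizes optimality of this support under all $\Phi_k$-criteria. For D-optimality in Poisson models the smallest sufficient number of active factors is $3$ for $d=2$, and $d+(1+o(1))\sqrt{(d\log 2)/2}$ as $d\to\infty$. This settles a conjecture of Kahle, Oelbermann and Schwabe in corrected form. Their question whether no other saturated design can be optimal is answered in the negative.
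\end{abstract}

\section{Introduction}

Generalized linear models (GLMs), introduced by \citet{NW}, relate a response from an exponential family to a linear predictor. Their Fisher information depends on the unknown parameter through an intensity function $u(\BS x,\BS\beta)$. Following \citet{Ch}, one therefore looks for designs that are optimal at a given parameter point $\BS\beta$.

Explicit solutions are mostly saturated, that is, they have as many support points as there are parameters. For continuous factors see \citet{Ru} and \citet{Fr} under Poisson models, and \citet{SS} and \citet{Sc} under more general intensities. For discrete factors, conditions for D-optimality were given by \citet{YM} and for A-optimality by \citet{YCY}.

The whole family of Kiefer $\Phi_k$-criteria was treated by \citet{Id}. His Theorem 6.1 concerns the first order model without intercept. It states that the suitably weighted design on axial points $a_1\BS e_1,\dots,a_\nu\BS e_\nu$ is locally $\Phi_k$-optimal if and only if
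\begin{equation}\label{idais}
u(\BS x,\BS\beta)\sum_{i=1}^\nu \frac{x_i^2}{a_i^2\,u(a_i\BS e_i,\BS\beta)}\le 1
\end{equation}
at every point $\BS x$ of the experimental region. His Theorems 5.3 and 5.4 give counterparts with intercept for $k=0$ and $k=1$. Even for two-level factors these are systems of exponentially many inequalities.

A reduction to pairs of factors is known for two first order models. One is the Poisson model without intercept \citep[Corollary 6.2]{Id}. The other is the Poisson and Poisson--gamma model with intercept under the D-criterion \citep[Theorem 1]{GHS18}. For Poisson models with negative effects and interactions up to order $d$, \citet[Conjecture 3.5]{KOS} conjectured that D-optimality is decided by the points with at most $c(d)$ active factors, with $c(d)$ independent of $\nu$ and $c(2)=5$. We are not aware of a proof, or of such a reduction for any other criterion in a model with intercept or interactions.

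The present paper extends the characterization \eqref{idais} to every interaction order, with or without intercept, and removes almost all of its inequalities. The assumption is that $1/u$ is log-supermodular, and for one statement also monotone. It then suffices to inspect the points whose number $n$ of active factors is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
order & criterion & points to be inspected & \\
\hline
$d=1$ & every real $k\ge0$ & $n=2$ & Theorem \ref{first}\\
$d\ge2$ & every real $k\ge0$ & $n<96d$ & Theorem \ref{main}\\
$d\ge2$ & every integer $k\ge0$ & $n\le 2d+1$ & Theorem \ref{main}\\
$d\ge2$ & A & $n<d+2+(d+1)^{1/3}+(d+1)^{2/3}$ & Theorem \ref{main}\\
$d\ge2$ & D & $n<d+2+(d+1)^{1/2}$ & Theorem \ref{main}\\
$d\ge2$ or intercept & E, or all $k$ at once & $n=d+1$ & Theorem \ref{all}\\
\hline
\end{tabular}
\end{center}
The points with $n=d+1$ are always needed, so the linear order in $d$ is best possible. For the D-criterion we also determine the second order term with its constant. No sharpness is claimed for the constants when $d\ge2$ and $0<k<\infty$.

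Section \ref{prel} fixes the model and the notation, and Section \ref{weights} describes the optimal weights and the sensitivity function. First order models are treated in Section \ref{secfirst}, including continuous factors in the model without intercept. Section \ref{secint} contains the main theorem on models with interactions. Section \ref{secpois} gives the sharp results for Poisson models under the D-criterion.

\section{Preliminary}\label{prel}

\subsection{Model specification}

Let $1\le d<\nu$ and $a_1,\dots,a_\nu>0$. For $C\subseteq\{1,\dots,\nu\}$ put $\BS x_C=\sum_{i\in C}a_i\BS e_i$ and $a_C=\prod_{i\in C}a_i$. The elements of $C$ are the \emph{active} factors of $\BS x_C$, and we write $C-i$ for $C\setminus\{i\}$. Except in Theorem \ref{box}, the experimental region is $\mathcal X=\prod_i\{0,a_i\}$.

Let $\Delta=\{A:|A|\le d\}$ in the model with intercept and $\Delta=\{A:1\le|A|\le d\}$ in the model without, and let $p=|\Delta|$. The regression function and the linear predictor are
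\[
\BS f(\BS x)=\Bigl(\prod_{i\in A}x_i\Bigr)_{A\in\Delta},\qquad \eta=\BS f^\trp(\BS x)\BS\beta .
\]
An observation at $\BS x$ has information matrix $u(\BS x,\BS\beta)\BS f(\BS x)\BS f^\trp(\BS x)$ with $u>0$. The point $\BS\beta$ is fixed and suppressed, and we put
\[
h(C)=1/u(\BS x_C,\BS\beta),\qquad q(C)=h(C)^{1/2}.
\]
For small sets we write $h_\emptyset,h_i,h_{ij}$ and so on. Two conditions will be used:
\begin{itemize}
\item[(S)] $h(C\cup C')\,h(C\cap C')\ge h(C)\,h(C')$ for all $C,C'$;
\item[(M)] $h(C)\le h(C')$ whenever $C\subseteq C'$.
\end{itemize}
Applied to $C\setminus T$ and $N$, condition (S) gives
\begin{equation}\label{shift}
\frac{h(C\setminus T)}{h(C)}\le\frac{h(N\setminus T)}{h(N)}\qquad(T\subseteq N\subseteq C).
\end{equation}

\begin{remark}
In the Poisson, Poisson--gamma, logit and probit models $u=Q(\eta)$ with $Q$ positive and log-concave on $\mathbb R$. For such $Q$ and $d=1$, condition (S) holds whenever the slopes have a common sign. For arbitrary $d$, both (S) and (M) hold if $\beta_A\le0$ for all $A\ne\emptyset$ and $Q$ is nondecreasing up to the largest value of $\eta$. Indeed, $\log h$ is then a nondecreasing convex function of the nondecreasing supermodular set function $-\eta$. In the Poisson model, $u=e^\eta$, condition (S) requires only $\beta_A\le0$ for $|A|\ge2$.
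\end{remark}

\subsection{Optimal designs}

A design $\xi$ with support points $\BS x_j$ and weights $\omega_j$ has information matrix $\BS M=\sum_j\omega_ju(\BS x_j,\BS\beta)\BS f(\BS x_j)\BS f^\trp(\BS x_j)$. For nonsingular $\BS M$ let
\[
\Phi_k(\xi)=\bigl(p^{-1}\tr\BS M^{-k}\bigr)^{1/k}\quad(0<k<\infty),\qquad
\Phi_0(\xi)=(\det\BS M)^{-1/p},\qquad \Phi_\infty(\xi)=1/\lambda_{\min}(\BS M).
\]
A minimizer is called locally $\Phi_k$-optimal. The values $k=0,1,\infty$ give the D-, A- and E-criteria.

We use the General Equivalence Theorem \citep{Ki,Pu}. For $k<\infty$, a design with nonsingular $\BS M$ is locally $\Phi_k$-optimal if and only if
\begin{equation}\label{get}
u(\BS x,\BS\beta)\,\BS f^\trp(\BS x)\BS M^{-k-1}\BS f(\BS x)\le\tr\BS M^{-k}\quad\text{for all }\BS x\in\mathcal X,
\end{equation}
and then equality holds on its support. If $\lambda_{\min}(\BS M)$ is simple with eigenvector $\BS z$, the design is locally E-optimal if and only if
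\begin{equation}\label{getE}
u(\BS x,\BS\beta)\,\bigl(\BS z^\trp\BS f(\BS x)\bigr)^2\le\lambda_{\min}(\BS M)\,\|\BS z\|^2\quad\text{for all }\BS x\in\mathcal X .
\end{equation}

Following \citet{KOS}, we call the $p$ points $\BS x_B$, $B\in\Delta$, the \emph{corner} of $\mathcal X$.

\section{Determination of locally optimal weights}\label{weights}

Let $\BS F$ be the matrix with rows $\BS f^\trp(\BS x_B)$, $B\in\Delta$. M\"obius inversion gives $\BS F^{-1}=\BS D\BS Z\BS D$, where $\BS D=\operatorname{diag}((-1)^{|B|})$ and $Z_{AB}=a_A^{-1}\mathbf 1\{B\subseteq A\}$. Put $\BS K=\BS Z^\trp\BS Z$, so that
\[
K_{BB'}=\sum_{A\in\Delta,\ A\supseteq B\cup B'}a_A^{-2}\ \ge0 .
\]
For $|C|>d$ the identity $\sum_{j\le s}(-1)^j\binom mj=(-1)^s\binom{m-1}s$ yields
\begin{equation}\label{interp}
\BS f(\BS x_C)=\sum_{B\in\Delta}(-1)^{d-|B|}\ell_B(C)\,\BS f(\BS x_B),\qquad
\ell_B(C)=\binom{|C|-|B|-1}{d-|B|}\mathbf 1\{B\subseteq C\}.
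\end{equation}
These formulas are Lemmas 3.10 and 3.11 of \citet{KOS}, up to scaling and omission of the intercept.

For $0\le k<\infty$ let $\xi_k$ be the design that minimizes $\Phi_k$ among the designs on the corner. It is unique, because the optimal information matrix is unique and determines the weights $\omega_B>0$. Its information matrix is $\BS M=\BS F^\trp\BS V\BS F$ with $\BS V=\operatorname{diag}(v_B)$ and $v_B=\omega_B/h(B)$. Define
\[
\BS P(C)=\frac{\BS M^{-(k+1)/2}\BS f(\BS x_C)}{(\tr\BS M^{-k})^{1/2}},\qquad
\BS L=\BS V^{-1/2}\BS K\BS V^{-1/2},\qquad
(g_{BB'})=\frac{\BS V^{-1/2}\BS L^k\BS V^{-1/2}}{\tr\BS L^k}.
\]

\begin{lemma}\label{gram}
Let $0\le k<\infty$. For $B\in\Delta$ we have $\|\BS P(B)\|^2=g_{BB}=h(B)$, and hence $\omega_B=(\BS L^k)_{BB}/\tr\BS L^k$. The design $\xi_k$ is locally $\Phi_k$-optimal on $\mathcal X$ if and only if
\begin{equation}\label{cond}
\|\BS P(C)\|^2=\sum_{B,B'\in\Delta}\ell_B(C)\,\ell_{B'}(C)\,g_{BB'}\ \le\ h(C)
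\end{equation}
for all $C$ with $|C|>d$.
\end{lemma}

\begin{proof}
The matrix $(\BS V^{1/2}\BS F\BS F^\trp\BS V^{1/2})^{-1}=\BS D\BS L\BS D$ has the same eigenvalues as $\BS M^{-1}$. The singular value decomposition of $\BS V^{1/2}\BS F$ gives
\[
\BS F\BS M^{-k-1}\BS F^\trp=\BS V^{-1/2}\BS D\BS L^k\BS D\BS V^{-1/2}.
\]
So $\BS P(B)^\trp\BS P(B')=(-1)^{|B|+|B'|}g_{BB'}$, and the identity in \eqref{cond} follows from \eqref{interp}. Inequality \eqref{get} at $\BS x_C$ reads $\|\BS P(C)\|^2\le h(C)$. Apply the Equivalence Theorem first on the corner and then on $\mathcal X$.
\end{proof}

The equation for the weights is that of \citet{PT}. It gives $\omega_B=1/p$ for $k=0$ and $\omega_B\propto K_{BB}^{1/2}q(B)$ for $k=1$. For $d=1$ without intercept $\BS L$ is diagonal. Then $\omega_i\propto(h_i/a_i^2)^{k/(k+1)}$, so $\xi_k$ is the design of \citet{Id}, and \eqref{cond} is \eqref{idais}.

Call $C$ \emph{violating} if $\|\BS P(C)\|^2>h(C)$. Our task is to bound the size of a smallest violating set. Some assumption on $h$ is unavoidable, since the left side of \eqref{cond} involves only the values of $h$ on $\Delta$.

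For integer $k$ all $g_{BB'}$ are nonnegative. For other $k$ this can fail, and the next lemma serves as a substitute. With the unit vectors $\BS e_A$ of $\mathbb R^\Delta$ write
\begin{equation}\label{poly}
\BS P(C)=\sum_{A\in\Delta,\ A\subseteq C}\BS\theta_A,\qquad
\BS\theta_A=\frac{a_A\,\BS M^{-(k+1)/2}\BS e_A}{(\tr\BS M^{-k})^{1/2}} .
\end{equation}

\begin{lemma}\label{top}
If $0\le k<\infty$ and $|B|=d$, then $\|\BS\theta_B\|^2\ge h(B)$.
\end{lemma}

\begin{proof}
The numbers $m_s=(\BS M^s)_{BB}$ are the moments of a probability measure on the spectrum of $\BS M$. For $s\le0$ the functions $\mu$ and $\mu^s$ are oppositely ordered, so Chebyshev's inequality gives $m_{s+1}\le m_1m_s$. Taking $s=-k$ and $s=-k-1$ we get $m_{1-k}\le m_1^2m_{-k-1}$.

The $B$-th component of $\BS f$ vanishes at every corner point except $\BS x_B$. Hence $\BS M\BS e_B=v_Ba_B\BS f(\BS x_B)$ and $m_1=v_Ba_B^2$, that is, $\BS f(\BS x_B)=a_B\BS M\BS e_B/m_1$. Therefore
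\[
h(B)=\|\BS P(B)\|^2=\frac{a_B^2\,m_{1-k}}{m_1^2\tr\BS M^{-k}}\le\frac{a_B^2\,m_{-k-1}}{\tr\BS M^{-k}}=\|\BS\theta_B\|^2 .\qedhere
\]
\end{proof}

For the E-criterion we use an eigenvector with alternating values, as \citet{PS} did for polynomial regression. Let $\BS q=(q(B))_{B\in\Delta}$, and let $\xi_\infty$ be the design on the corner with weights
\[
\omega_B=\frac{q(B)\,(\BS K\BS q)_B}{\BS q^\trp\BS K\BS q}.
\]

\begin{lemma}\label{Elem}
Suppose that the model has an intercept or that $d\ge2$. Then $\xi_\infty$ minimizes $\Phi_\infty$ among the designs on the corner. It is locally E-optimal on $\mathcal X$ if and only if
\begin{equation}\label{condE}
\sigma(C):=\sum_{B\in\Delta}\ell_B(C)\,q(B)\le q(C)\quad\text{for all $C$ with }|C|>d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\BS M$ and $\BS V$ belong to $\xi_\infty$, and put $\kappa=\BS q^\trp\BS K\BS q$. Then $\BS V^{-1}\BS K\BS q=\kappa\BS q$. So the positive vector $\BS Z\BS q$ is an eigenvector, with eigenvalue $\kappa$, of the nonnegative matrix $\BS Z\BS V^{-1}\BS Z^\trp=\BS D\BS M^{-1}\BS D$. The $(A,A')$ entry of this matrix is positive whenever $A\cap A'\in\Delta$, so it is irreducible under our assumption.

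By the Perron--Frobenius theorem $\lambda_{\min}(\BS M)=1/\kappa$ is simple. Its eigenvector $\BS z=\BS D\BS Z\BS q=\BS F^{-1}\BS D\BS q$ has $\|\BS z\|^2=\kappa$. Thus \eqref{getE} reads $|\BS z^\trp\BS f(\BS x_C)|\le q(C)$. On the corner equality holds, since $\BS z^\trp\BS f(\BS x_B)=(-1)^{|B|}q(B)$. For $|C|>d$ the left side equals $\sigma(C)$ by \eqref{interp}.
\end{proof}

\section{First order models}\label{secfirst}

In this section $d=1$.

\begin{theorem}\label{first}
Consider the first order model, with or without intercept, and assume (S). For $0\le k<\infty$ the design $\xi_k$ is locally $\Phi_k$-optimal if and only if \eqref{cond} holds for all $C$ with $|C|=2$. In that case $\xi_0$ is locally D-optimal.
\end{theorem}

\begin{proof}
Assume \eqref{cond} for all pairs.

\emph{Without intercept.} Here $\|\BS P(C)\|^2=\sum_{i\in C}h_i$ for every $k$. Let $|C|\ge3$ and take distinct $i,j\in C$. By induction $h(C-j)\ge\sum_{l\in C-j}h_l\ge h_i$. So (S) gives
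\[
h(C)\ge h(C-j)\,h_{ij}/h_i\ge h(C-j)(1+h_j/h_i)\ge h(C-j)+h_j\ge\sum_{l\in C}h_l .
\]

\emph{With intercept.} We first show that
\begin{equation}\label{pairD}
h_\emptyset+h_i+h_j\le\|\BS P(\{i,j\})\|^2 ,
\end{equation}
which means $g_{\emptyset i}+g_{\emptyset j}+g_{ij}\ge0$. Put $s_i=L_{ii}$. Then $L_{\emptyset i}=s_i(v_i/v_\emptyset)^{1/2}$, and $L_{ij}=0$ for $i\ne j$. The resolvent $\BS R=(z\BS I-\BS L)^{-1}$ therefore satisfies
\[
R_{\emptyset i}=\frac{L_{\emptyset i}R_{\emptyset\emptyset}}{z-s_i},\qquad
R_{ij}=\frac{L_{\emptyset i}L_{\emptyset j}R_{\emptyset\emptyset}}{(z-s_i)(z-s_j)},\qquad
R_{\emptyset\emptyset}=\int\frac{\varrho(d\mu)}{z-\mu},
\]
where $\varrho$ is a probability measure on the spectrum of $\BS L$. Apply Cauchy's formula to $\varphi(z)=z^k$ in the right half-plane. With brackets denoting divided differences we obtain
\[
v_\emptyset\tr(\BS L^k)\,(g_{\emptyset i}+g_{\emptyset j}+g_{ij})
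=\int\bigl(s_i\varphi[\mu,s_i]+s_j\varphi[\mu,s_j]+s_is_j\varphi[\mu,s_i,s_j]\bigr)\varrho(d\mu).
\]
The integrand equals the divided difference at $s_i,s_j$ of the function
\[
s\mapsto s^2\varphi[\mu,s]=k\int_0^1s^2\bigl(ts+(1-t)\mu\bigr)^{k-1}dt .
\]
This function is nondecreasing on $(0,\infty)$ for every $k\ge0$, which proves \eqref{pairD}. Hence $h_\emptyset+h_i+h_j\le h_{ij}$ for all pairs. These are the pair conditions for $k=0$, so the last assertion of the theorem will follow from the first.

Next we show that all third differences of $h$ are nonnegative. Fix a set $U$ and three factors outside $U$, labelled $1,2,3$. Put $H_S=h(U\cup S)$ and $\delta_{ij}=H_{ij}-H_i-H_j+H_\emptyset$. By \eqref{shift} we have $H_\emptyset+H_i+H_j\le H_{ij}$, that is, $\delta_{ij}\ge2H_\emptyset$. Thus
\[
H_{ij}-H_i\ge H_j+\delta_{ij}/2\ge(H_j\delta_{ij})^{1/2}.
\]
Choose the labels so that $H_1\delta_{23}$ is the smallest of $H_1\delta_{23}$, $H_2\delta_{13}$, $H_3\delta_{12}$. Since $H_{123}\ge H_{12}H_{13}/H_1$, the third difference satisfies
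\[
H_{123}-H_{12}-H_{13}+H_1-\delta_{23}
\ge\frac{(H_{12}-H_1)(H_{13}-H_1)}{H_1}-\delta_{23}
\ge\frac{(H_2\delta_{13}H_3\delta_{12})^{1/2}}{H_1}-\delta_{23}\ge0 .
\]

Finally let $w=h-\|\BS P\|^2$. By \eqref{poly}, $\|\BS P\|^2$ is a quadratic polynomial on the cube, so $w$ has nonnegative third differences. It vanishes on sets of size at most one, and its second differences at $\emptyset$ are $w(\{i,j\})\ge0$. It follows in turn that all second differences, all first differences and all values of $w$ are nonnegative.
\end{proof}

\begin{corollary}\label{single}
Consider the first order model without intercept, with $u=Q(\eta)$ for a positive log-concave function $Q$ on $\mathbb R$. Let the slopes have a common sign and order the factors so that $|a_1\beta_1|\le\dots\le|a_\nu\beta_\nu|$. For $0\le k<\infty$ the design $\xi_k$ is locally $\Phi_k$-optimal if and only if
\[
\frac1{Q(a_1\beta_1)}+\frac1{Q(a_2\beta_2)}\le\frac1{Q(a_1\beta_1+a_2\beta_2)} .
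\]
\end{corollary}

\begin{proof}
This is the condition for the pair $\{1,2\}$; assume that it holds. Let $t_i=|a_i\beta_i|$ and $H(t)=1/Q(\pm t)$, with the sign of the slopes. The function $H$ is log-convex and $H(t_1+t_2)>H(t_1)$, so $H$ is nondecreasing on $[t_1+t_2,\infty)$. For $i<j$ we get
\[
\frac{H(t_i)}{H(t_i+t_j)}+\frac{H(t_j)}{H(t_i+t_j)}
\le\frac{H(t_1)}{H(t_1+t_j)}+\frac{H(t_2)}{H(t_i+t_2)}
\le\frac{H(t_1)+H(t_2)}{H(t_1+t_2)}\le1 .
\]
Now apply Theorem \ref{first}.
\end{proof}

For continuous factors, condition \eqref{idais} reduces to $\nu^2$ line segments. The proof uses convexity on the level sets of the linear predictor, as in \citet{SS}.

\begin{theorem}\label{box}
Consider the model of Corollary \ref{single}, with nonzero slopes, on the region $\prod_i[0,b_i]$ where $b_i\ge a_i$. For $0\le k<\infty$ the design $\xi_k$ is locally $\Phi_k$-optimal if and only if \eqref{idais} holds at the points
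\[
t\BS e_i\quad(0\le t\le b_i)\qquad\text{and}\qquad a_i\BS e_i+t\BS e_j\quad(i\ne j,\ 0\le t\le a_j).
\]
\end{theorem}

\begin{proof}
We deduce \eqref{idais} on the whole region from its validity on the segments. The inequality is invariant under rescaling of the factors. So we may write it as $\psi(\BS x)\le H(\sum_lx_l)$, where $H$ is log-convex, $\psi(\BS x)=\sum_ic_ix_i^2$ and $c_i=H(a_i)/a_i^2$.

Suppose that $x_i>a_i$, and let $\BS x'$ arise by lowering $x_i$ to $a_i$. Log-convexity and the condition on the $i$-th axis give
\[
\frac{H(\sum_lx_l)}{H(\sum_lx_l')}\ge\frac{H(x_i)}{H(a_i)}\ge\frac{x_i^2}{a_i^2}\ge\frac{\psi(\BS x)}{\psi(\BS x')}.
\]
It thus suffices to treat the box $\prod_i[0,a_i]$.

On each slice $\sum_lx_l=\text{const}$ of this box the convex function $\psi$ is maximal at a vertex. Such a vertex has at most one coordinate outside $\{0,a_l\}$. So it lies on an axis or has $x_i=a_i$ for some $i$. In the second case start from $a_i\BS e_i$, where equality holds, and add the other coordinates one at a time. For $s\ge a_i$ convexity of $H$ gives
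\[
H(s+x_j)-H(s)\ge H(a_i+x_j)-H(a_i)\ge c_jx_j^2 ,
\]
so each step preserves the inequality.
\end{proof}

\begin{remark}
Theorem 1 of \citet{GHS18} is the case $k=0$ of Theorem \ref{first} for Poisson and Poisson--gamma intensities. Corollary 6.2 of \citet{Id} for finite $k$ is the Poisson case without intercept, where (S) holds for all slopes.

The value $k=\infty$ must be excluded from Corollary \ref{single}, because \eqref{idais} is not necessary for E-optimality. Take $u=1$ on $\{0,1\}^2$ without intercept. The axial design has $\BS M=\BS I/2$, and it is E-optimal since $(x_1-x_2)^2/2\le1/2$ on the region. Yet \eqref{idais} fails at $(1,1)^\trp$.
\end{remark}

\section{Models with interactions}\label{secint}

We now come to the main result.

\begin{theorem}\label{main}
Let $d\ge2$ and $0\le k<\infty$. Consider the model with or without intercept, and assume (S). Then $\xi_k$ is locally $\Phi_k$-optimal if and only if \eqref{cond} holds for all $C$ with $d<|C|<n_0$, where one may take
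\begin{itemize}
\item[(i)] $n_0=d+2+(d+1)^{1/2}$ if $k=0$;
\item[(ii)] $n_0=d+2+(d+1)^{1/3}+(d+1)^{2/3}$ if $k=1$;
\item[(iii)] $n_0=2d+2$ if $k$ is an integer;
\item[(iv)] $n_0=96d$ for every $k$, if (M) holds as well.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a smallest violating set $C$ has size $n\ge n_0$. Put $r=n-d\ge2$ and
\[
y=\frac{r-1}{n-1}=1-\frac d{n-1},\qquad\text{so that } r\ge ny .
\]

Assume first that $k$ is an integer, so that all $g_{BB'}\ge0$. A set $N\subset C$ of size $d+1$ is not violating, whence $\sum_{i\in N}h(N-i)\le\|\BS P(N)\|^2\le h(N)$. By \eqref{shift} it follows that $\sum_{i\in N}h(C-i)\le h(C)$. Averaging over $N$ gives
\begin{equation}\label{aver}
\sum_{i\in C}h(C-i)\le\frac n{d+1}\,h(C).
\end{equation}
Since $C$ is violating and the sets $C-i$ are not,
\begin{equation}\label{strict}
\sum_{i\in C}\|\BS P(C-i)\|^2<\frac n{d+1}\,\|\BS P(C)\|^2 .
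\end{equation}
On the other hand
\begin{equation}\label{drop}
\ell_B(C-i)=\frac{r-1}{n-|B|-1}\,\mathbf 1\{i\notin B\}\,\ell_B(C).
\end{equation}
So the left side of \eqref{strict} equals $\sum_{B,B'\subseteq C}\Gamma_{BB'}\,\ell_B(C)\ell_{B'}(C)g_{BB'}$, where
\[
\Gamma_{BB'}=\frac{(n-|B\cup B'|)(r-1)^2}{(n-|B|-1)(n-|B'|-1)} .
\]
For a contradiction it suffices to show that $\Gamma_{BB'}\ge n/(d+1)$ whenever $g_{BB'}>0$.

\underline{Ad (i).} Only $B=B'$ occurs. Since $t/(t-1)^2$ decreases for $t>1$, we have $\Gamma_{BB}\ge ny^2$. The inequality $y^2\ge1/(d+1)$ is equivalent to $n\ge d+2+(d+1)^{1/2}$.

\underline{Ad (ii).} Here $g_{BB'}>0$ requires $K_{BB'}>0$, that is, $|B\cup B'|\le d$. Then $\Gamma_{BB'}\ge ry^2\ge ny^3$. The inequality $y^3\ge1/(d+1)$ is equivalent to $n\ge d+2+(d+1)^{1/3}+(d+1)^{2/3}$.

\underline{Ad (iii).} With $b=|B|$ and $b'=|B'|$ we have
\[
\Gamma_{BB'}\ge\frac{(n-b-b')(r-1)^2}{(n-b-1)(n-b'-1)} .
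\]
The right side is fractional linear, hence monotone, in each of $b,b'\in[0,d]$. Its minimum is therefore one of its values at the vertices of $[0,d]^2$, namely $ny^2$, $ry$ or $n-2d$. As $2d+2\ge d+2+(d+1)^{1/2}$ for $d\ge2$, part (i) gives $ry\ge ny^2\ge n/(d+1)$. The inequality $n-2d\ge n/(d+1)$ is equivalent to $n\ge2d+2$.

\underline{Ad (iv).} Now let $k\ge0$ be arbitrary. We first show that $h$ must grow. Let $U\subset C$ have $12d$ elements, and let $S$ be a uniformly random subset of $U$. The functions $\chi_B(S)=\prod_{i\in B}(2\cdot\mathbf 1\{i\in S\}-1)$, $B\subseteq U$, are orthonormal. By \eqref{poly}, $\E[\chi_B(S)\BS P(S)]=2^{-d}\BS\theta_B$ for $|B|=d$. No subset of $U$ is violating. So Lemma \ref{top}, Bessel's inequality and (M) give
\[
4^{-d}\binom{12d}d h(\emptyset)\le4^{-d}\sum_{B\subseteq U,\ |B|=d}\|\BS\theta_B\|^2\le\E\|\BS P(S)\|^2\le h(U).
\]
Since $\binom{12d}d\ge12^d$, we obtain $h(U)\ge3^dh(\emptyset)$.

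A set $T\subseteq C$ with $|T|\ge48d$ contains four disjoint sets of size $12d$. By (S) and (M), $h(C)\ge81^dh(C\setminus T)$, and hence
\begin{equation}\label{small}
\|\BS P(C\setminus T)\|\le q(C\setminus T)\le9^{-d}q(C).
\end{equation}

We now symmetrize in the manner of \citet{MP}. Let $\bar{\BS P}(t)$ be the mean of $\BS P(C\setminus T)$ over all $T\subseteq C$ of size $t$. By \eqref{poly},
\[
\bar{\BS P}(t)=\sum_{A\in\Delta,\ A\subseteq C}\BS\theta_A\binom{n-t}{|A|}\Big/\binom n{|A|}
\]
is a polynomial of degree at most $d$ in $t$. Lagrange interpolation at the nodes $48(d+i)\le n$, $0\le i\le d$, gives
\[
\BS P(C)=\bar{\BS P}(0)=\binom{2d}d\sum_{i=0}^d(-1)^i\binom di\frac d{d+i}\,\bar{\BS P}\bigl(48(d+i)\bigr).
\]
The absolute values of the coefficients sum to at most $8^d$. By \eqref{small}, $\|\BS P(C)\|\le(8/9)^dq(C)$, so $C$ is not violating. This is the required contradiction.
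\end{proof}

Condition \eqref{idais} does not depend on $k$, whereas \eqref{cond} in general does. The next theorem says exactly when the corner supports an optimal design for every criterion of the family.

\begin{theorem}\label{all}
Suppose that the model has an intercept or that $d\ge2$, and assume (S). The following statements are equivalent.
\begin{itemize}
\item[(a)] $\xi_k$ is locally $\Phi_k$-optimal for every $k\in[0,\infty]$.
\item[(b)] $\xi_k$ is locally $\Phi_k$-optimal for an unbounded set of finite $k$.
\item[(c)] $\xi_\infty$ is locally E-optimal.
\item[(d)] $\sum_{B\in\Delta,\,B\subset N}q(B)\le q(N)$ for all $N$ with $|N|=d+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Let $k>0$ be as in (b) and let $\xi$ be any nonsingular design. Lemma \ref{Elem} gives
\[
p^{-1/k}\Phi_\infty(\xi_\infty)\le p^{-1/k}\Phi_\infty(\xi_k)\le\Phi_k(\xi_k)\le\Phi_k(\xi)\le\Phi_\infty(\xi).
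\]
Letting $k\to\infty$ yields (c). Statement (d) is the case $|C|=d+1$ of \eqref{condE}, so (c) implies (d).

Assume (d). We prove \eqref{condE} by induction on $n=|C|$. Let $n\ge d+2$, so that $y=1-d/(n-1)\ge1/(d+1)$. The derivation of \eqref{aver} applies to $q$ in place of $h$. Together with \eqref{drop} and the induction hypothesis it gives
\[
ny\,\sigma(C)\le\sum_{i\in C}\sigma(C-i)\le\sum_{i\in C}q(C-i)\le\frac n{d+1}\,q(C).
\]
Hence $\sigma(C)\le q(C)$, and $\xi_\infty$ is locally E-optimal. For finite $k$, formula \eqref{interp} and the triangle inequality give $\|\BS P(C)\|\le\sigma(C)\le q(C)$. This proves (a).
\end{proof}

\begin{remark}
Consider the first order Poisson model with intercept on $\{0,1\}^\nu$, and let $\beta_1,\beta_2$ be the two largest slopes. By Theorem \ref{first} the corner supports a $\Phi_k$-optimal design for \emph{some} finite $k$ if and only if $(1+e^{\beta_1})(1+e^{\beta_2})\le2$. By Theorem \ref{all} it does so for \emph{every} $k$ if and only if $(1+e^{\beta_1/2})(1+e^{\beta_2/2})\le2$.
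\end{remark}

\section{Poisson models under the D-criterion}\label{secpois}

In this section the model has an intercept, $\mathcal X=\{0,1\}^\nu$ and $k=0$. Condition \eqref{cond} becomes
\begin{equation}\label{condD}
\sum_{B\subseteq C,\ |B|\le d}\binom{|C|-|B|-1}{d-|B|}^2h(B)\le h(C).
\end{equation}
Let $c(d)$ be the smallest integer with the following property: for every $\nu$ and every Poisson model with all $\beta_A<0$, the inequalities \eqref{condD} with $d<|C|\le c(d)$ imply the others. Theorems \ref{first} and \ref{main} show that $c(1)=2$ and that $c(d)$ is finite.

\begin{remark}
In the Poisson model $h(B)/h(C)$ is the product of $e^{\beta_A}$ over the sets $A\in\Delta$ with $A\subseteq C$ and $A\not\subseteq B$. Theorem 3.3 of \citet{KOS}, in the arXiv version, has $A\ne B$ in place of $A\not\subseteq B$, which is incorrect for $d\ge2$. Their Example 3.4 and their conjectured value $c(2)=5$ rest on that formula. In the example $e^{\beta_i}=5/9$ and $e^{\beta_{ij}}=4/5$, and \eqref{condD} fails already for $|C|=3$, since $3\cdot\frac59\cdot(\frac45)^2>1$. We read their conjecture as a statement about the correct conditions \eqref{condD}.
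\end{remark}

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] $c(2)=3$.
\item[(ii)] $c(d)=d+(1+o(1))\sqrt{(d\log2)/2}$ as $d\to\infty$.
\end{itemize}
The upper bounds hold for every intensity satisfying (S) and (M).
\end{theorem}

\begin{proof}
For the upper bounds let $C$ be a smallest violating set, of size $n=d+r$ with $r\ge2$. Let $m_j$ be the mean of $h$ over the $j$-subsets of $C$. By (M) the $m_j$ are nondecreasing. Sets of size $d+1$ satisfy \eqref{condD}, so \eqref{shift} gives
\begin{equation}\label{trans}
\sum_{\emptyset\ne T\subseteq N}h(C'\setminus T)\le h(C')\qquad(N\subseteq C'\subseteq C,\ |N|=d+1).
\end{equation}

\underline{Ad (i).} For $\BS\beta$ near $\BS 0$ the sets of size three are violating, so $c(2)\ge3$. By Theorem \ref{main}(i) it remains to exclude $n=4$ and $n=5$. Normalize $h_\emptyset=1$. In these two cases \eqref{condD} reads
\[
9+16m_1+6m_2\le m_4\qquad\text{and}\qquad36+45m_1+10m_2\le m_5 ,
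\]
respectively. Averaging \eqref{trans} gives $m_j\ge3m_{j-1}+3m_{j-2}+m_{j-3}$ for $3\le j\le n$.

If $n=5$, no 4-subset is violating. Hence $m_5\ge3m_4\ge27+48m_1+18m_2\ge36+45m_1+10m_2$, a contradiction.

If $n=4$, the recursion gives $m_4\ge3+10m_1+12m_2$. As $C$ is violating, this forces $m_2<m_1+1$. From $h_{ij}\ge h_ih_j\ge h_i+h_j-1$ we get $m_2\ge2m_1-1$, and so $m_1<2$. Label $C=\{1,2,3,4\}$ so that $t=h_{12}$ is the smallest value on pairs, and put $\epsilon_i=h_i-1\ge0$. Then $h_{123}\ge3t+4+\epsilon_1+\epsilon_2+\epsilon_3$ and $h_{124}\ge3t+4+\epsilon_4$. By (S) and $(3t+4)^2\ge48t$,
\[
m_4\ge\frac{h_{123}h_{124}}t\ge48+3\sum_i\epsilon_i=36+12m_1>15+22m_1>9+16m_1+6m_2 ,
\]
again a contradiction.

\underline{Ad (ii), upper bound.} By Theorem \ref{main}(i), $r=O(\sqrt d)$, and we may assume $r\ge\sqrt d/10$. Let $B$ be a random member of $\Delta$ with probabilities $\ell_B(C)^2h(B)/\|\BS P(C)\|^2$. Put $J=n-|B|\ge r$ and $\lambda_i=h(C-i)/h(C)$. By \eqref{drop} and the minimality of $C$,
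\[
\E\Bigl[\mathbf 1\{i\notin B\}\frac{(r-1)^2}{(J-1)^2}\Bigr]=\frac{\|\BS P(C-i)\|^2}{\|\BS P(C)\|^2}\le\lambda_i\qquad(i\in C).
\]
Consequently
\[
\kappa_i:=\E\Bigl[\frac{\mathbf 1\{i\notin B\}}J\min\Bigl\{1,\frac{(r-1)^2}J\Bigr\}\Bigr]\le\min\{\lambda_i,1/r\}.
\]
Condition (S) gives $h(C\setminus T)/h(C)\ge\prod_{i\in T}\lambda_i$. So \eqref{trans} implies $\prod_{i\in N}(1+\lambda_i)\le2$ for every $N\subset C$ of size $d+1$. Take logarithms, average over $N$, and use $\kappa_i\le(1+1/r)\log(1+\kappa_i)$. This yields
\begin{equation}\label{log2}
\E\min\Bigl\{1,\frac{(r-1)^2}J\Bigr\}=\sum_{i\in C}\kappa_i\le\Bigl(1+\frac1r\Bigr)\frac{n\log2}{d+1}=\log2+o(1).
\end{equation}

Fix $\varepsilon\in(0,1/4)$. The probability $\pi_b$ of $|B|=b$ is proportional to $\binom nb\binom{n-b-1}{d-b}^2m_b$. For large $d$ and $b\le(1-\varepsilon)d/2$ it follows that
\[
\frac{\pi_{b+1}}{\pi_b}\ge\frac{(d-b)^2}{(b+1)(n-b)}\ge1+\varepsilon .
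\]
Hence the event $|B|\le(\frac12-\varepsilon)d$ has probability at most $(1+\varepsilon)^{-\lfloor\varepsilon d/2\rfloor}$. So $J\le(\frac12+\varepsilon)d+r$ with probability $1-o(1)$. Since $\log2<1$, inequality \eqref{log2} gives $r^2\le(\frac12+\varepsilon+o(1))\,d\log2$. The error terms do not depend on $\nu$ or $h$, and $\varepsilon$ is arbitrary.

\underline{Ad (ii), lower bound.} Fix $\gamma>0$ with $2\gamma^2<\log2$. Choose constants with
\[
2\gamma^2<\alpha<\alpha'<\log2,\qquad0<\varepsilon<\tfrac14,\qquad\delta>0,\qquad(\tfrac12-\varepsilon)\alpha/\gamma^2>1+\delta .
\]
Let $r=\lfloor\gamma\sqrt d\rfloor$ and $\nu=d+r$. For all large $d$ we construct a Poisson model whose only violating set is $\{1,\dots,\nu\}$.

Put $\Lambda=\log(d/\alpha)$. For a number $\zeta\in[d/2,d]$, to be chosen below, put $\tau=\Lambda/\zeta$ and
\[
\beta_A=-\zeta e^{-\tau d}(e^\tau-1)^{|A|}<0\qquad(A\in\Delta).
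\]
Write $h[j]$ for the common value of $h$ on sets of size $j$. All estimates below are uniform in $\zeta$ and in the indices. By the binomial theorem $\log h[j]=\zeta e^{\tau(j-d)}$, up to an error of at most $d\,2^\nu(e^\tau-1)^{d+1}=o(1)$. Since $\Lambda\tau d^{2/3}\to0$, we get
\begin{equation}\label{ratio}
h[j]/h[j+1]=(1+o(1))\,\alpha/d\qquad(d-d^{2/3}\le j<\nu).
\end{equation}
For $|C|=d+\rho$ with $1\le\rho\le r$, condition \eqref{condD} reads $\sum_{s=0}^dT_\rho(s)\le1$, where
\[
T_\rho(s)=\binom{d+\rho}{\rho+s}\binom{\rho+s-1}s^2\frac{h[d-s]}{h[d+\rho]} .
\]
Each of $\binom{d+\rho}{\rho+s}/\binom ds$, $\binom{\rho+s-1}s$ and $h[d+\rho]/h[d]$ lies between $1$ and $d^{O(r)}$. Therefore
\begin{equation}\label{logT}
\log T_\rho(s)=\log\binom ds-\zeta(1-e^{-\tau s})+O(\sqrt d\log d).
\end{equation}
We split the sum over $s$ into three ranges.

\emph{Large $s$.} Let $W_\rho$ be the sum over $s\ge(\frac12-\varepsilon)d$. In this range $\zeta e^{-\tau s}=o(d)$, so \eqref{logT} gives $\log W_r=d\log2-\zeta+o(d)$. As $\frac12<\log2<1$ and $W_r$ is continuous in $\zeta$, we can choose $\zeta$ such that $W_r=1+\delta/2$. Then $\zeta=d\log2+o(d)$. For $s$ in this range and $\rho<r$, \eqref{ratio} gives
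\[
\frac{T_{\rho+1}(s)}{T_\rho(s)}=\frac{d+\rho+1}{\rho+s+1}\Bigl(\frac{\rho+s}\rho\Bigr)^2\frac{h[d+\rho]}{h[d+\rho+1]}\ge(1-o(1))\frac{\alpha s}{\rho^2}\ge1+\delta .
\]
Hence $W_\rho\le(1+\delta/2)(1+\delta)^{\rho-r}$.

\emph{Intermediate $s$.} For $d/20\le s<(\frac12-\varepsilon)d$ we have $\binom ds\le2^de^{-2\varepsilon^2d}$ and $\zeta e^{-\tau s}=o(d)$. So $\log T_\rho(s)\le-2\varepsilon^2d+o(d)$. For $d^{2/3}<s<d/20$ and large $d$ we have
\[
\log\binom ds\le s\log\frac{ed}s\le\tfrac12\min\{\Lambda s,\zeta\},\qquad
\zeta(1-e^{-\tau s})\ge(1-e^{-1})\min\{\Lambda s,\zeta\},
\]
so \eqref{logT} gives $\log T_\rho(s)\le-d^{2/3}$. The whole range $d^{2/3}<s<(\frac12-\varepsilon)d$ thus contributes $o(1)$.

\emph{Small $s$.} Let $Y_\rho$ be the sum over $s\le d^{2/3}$. For large $d$, \eqref{ratio} gives
\[
T_\rho(s)\le\binom{\rho+s-1}s^2\frac{(\alpha')^{\rho+s}}{(\rho+s)!}.
\]
In particular $Y_1\le e^{\alpha'}-1<1$. The binomial coefficient is at most $\rho^s$ and also at most $\binom{\rho+s}s$. Hence $Y_\rho\le(\alpha'e^{\alpha'})^\rho/\rho!\le(2\log2)^\rho/\rho!$, which is below $0.97$ for $\rho\ge2$.

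Adding the three ranges we obtain
\[
\sum_sT_\rho(s)\le
\begin{cases}
\max\{e^{\alpha'}-1,\ 0.97\}+o(1)&\text{if }1\le\rho\le r/2,\\
(1+\delta/2)/(1+\delta)+o(1)&\text{if }r/2<\rho<r.
\end{cases}
\]
Both bounds are below $1$ for large $d$, while $\sum_sT_r(s)\ge W_r>1$. Therefore $c(d)\ge d+\lfloor\gamma\sqrt d\rfloor$.
\end{proof}

Thus the points with $d+1$ active factors decide D-optimality for $d=1$ and $d=2$, but not for large $d$.

It remains to ask whether other saturated designs need to be considered. \citet[Question 3.7]{KOS} and \citet{Ka} asked whether the corner design is the only saturated design that is D-optimal at some $\BS\beta$ with negative components. For $d=1$ and $\nu=3$ this was proved by \citet{GHS15}. It is false for $\nu=7$. The example uses a balanced incomplete block design, a device familiar from weighing designs.

\begin{theorem}\label{fano}
Consider the first order Poisson model with intercept on $\{0,1\}^7$, with $\beta_1=\dots=\beta_7=-\log1.18$ and arbitrary intercept. The saturated design with weight $1/8$ on the origin and on each incidence vector of a line of the Fano plane is locally D-optimal.
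\end{theorem}

\begin{proof}
The seven incidence vectors are the columns of a matrix $\BS N$ with $\BS N\BS N^\trp=2\BS I+\BS 1\BS 1^\trp$. The inverse of this product is $\frac12\BS I-\frac1{18}\BS 1\BS 1^\trp$. Let $\BS x$ have $t$ active factors and put $\BS w=\BS N^{-1}\BS x$. Then $\BS 1^\trp\BS w=t/3$ and $\|\BS w\|^2=t(9-t)/18$. In the basis given by the support, $\BS f(\BS x)$ has coordinates $1-t/3$ and $\BS w$. With $z=1.18$, condition \eqref{get} therefore reads
\[
18z^t-2(3-t)^2-t(9-t)z^3\ge0\qquad(t=0,1,\dots,7).
\]
The left side vanishes for $t=0$ and $t=3$. For $t=1,2,4,5,6,7$ it exceeds $0.09$, $0.06$, $0.03$, $0.31$, $1.01$ and $2.33$, respectively.
\end{proof}

\end{document}
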